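# A McMillan Degree Lower Bound from Singular Values Below the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $N$ samples of an impulse response are measured in white circular Gaussian noise of known variance. Hokanson bounds the McMillan degree from below by counting the singular values of an $m\times n$ Hankel matrix that exceed a threshold of order $\sqrt{N\log N}$. Here we ask how many states can be certified when the singular values lie beneath the noise. We construct a lower confidence bound that has explicit constants and is valid for every system. Suppose the noise-free matrix has rank $q\gg\sqrt m$ and $n/m$ is an integer of size $o(\log(q^2/m))$. Then this bound counts singular values of order $\sqrt{m/\log(q^2/m)}$, and the fraction it guarantees solves an extremal problem for their limiting distribution. If in addition $q=m^{1-o(1)}$ and $n/m\to\infty$, then for each limiting distribution no valid bound guarantees a larger fraction. For singular values asymptotically at least $c\sqrt{m/(2\log m)}$, the worst-case fraction is then exactly $\tanh^2(c/2)$. Without these two additional conditions, and in particular for square matrices, the bound is optimal up to a factor of two in the singular values. The main tool is an unbiased estimate of sums over the singular values, with a variance bound that does not depend on the system.

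## 1. Introduction

A discrete-time linear time-invariant system is determined by its impulse response $h=(h_0,h_1,\ldots)$. Its *McMillan degree* $\mathcal M(h)$ is the least size of a matrix $A$ for which $h_k=c^*A^kb$ for all $k$, and is infinite if no such matrix exists. Ho and Kalman [10] identified this number with the rank of the infinite Hankel matrix of $h$. Consequently, for $m\le n$,
$$
\mathcal M(h)\ge \operatorname{rank}H,\qquad H:=[h_{j+l}]_{0\le j<m,\ 0\le l<n}. \tag{1.1}
$$
The matrix $H$ involves $N=m+n-1$ samples. We observe
$$
\widetilde h_k=h_k+g_k,\qquad 0\le k<N,\qquad g\sim\mathcal{CN}(0,I),
$$
normalized so that $\mathbb E|g_k|^2=1$. The corresponding Hankel matrices satisfy $\widetilde H=H+G$. Throughout, $\sigma_1\ge\dots\ge\sigma_m$ are the singular values of the *noise-free* matrix $H$, and $\rho:=N/m$.

### 1.1. Valid Lower Bounds

Fix $\delta\in(0,1/2)$. We call a possibly randomized function $L$ of the data *valid* if
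$$
\mathbb P[L>\mathcal M(h)]\le\delta\qquad\text{for every }h .
$$
Hokanson [11] constructed such a bound. In our normalization, his circulant embedding gives
$$
\|G\|_2\le\sqrt{N\log(N/\delta)} \tag{1.2}
$$
with probability at least $1-\delta$. By Weyl's theorem, the number of singular values of $\widetilde H$ above this level is valid.

This rule counts a state only when its singular value stands clear of the noise. A lower bound, however, need not say which states it has counted. We therefore ask: *how many states can a valid bound certify when the singular values of $H$ are smaller than those of the noise?*

### 1.2. Singular Value Profiles

The answer depends on how the singular values are distributed at one particular scale. Let $q$ be the nominal rank, and consider limits in which
$$
m\to\infty,\qquad q\le m,\qquad \ell:=\log(q^2/m)\to\infty,\qquad n/m\in\mathbb N,\qquad n/m=o(\ell). \tag{1.3}
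$$
Put $t_*:=\sqrt{2\ell/m}$, and let $\mu$ be a probability measure on $(0,\infty]$. We say a sequence of systems has *profile* $\mu$ if
$$
\frac1q\sum_{k:\,\sigma_k>0}\delta_{t_*\sigma_k}\longrightarrow\mu\qquad\text{weakly on }[0,\infty].
$$
The scale $1/t_*$ is of smaller order than $\sqrt n$, the root mean square singular value of $G$.

For $T>0$ define
$$
\kappa_T(\mu):=1-\inf\left\{\int|\widehat a|^2\,d\mu\ :\ a\in L^2[0,T]\text{ real},\ \int a=1\right\}, \tag{1.4}
$$
where $\widehat a(x):=\int a(y)e^{ixy}\,dy$ and $\widehat a(\infty):=0$. Replacing $\kappa_1$ by $\kappa_T$ has the same effect as multiplying every singular value by $T$.

### 1.3. Contributions

We first show that sums such as $\sum_k\cos(\tau\sigma_k)$ can be estimated without bias, with an explicit variance bound that holds for every $h$ (Theorem 3.1). The poles may be damped, clustered, or repeated, and the amplitudes are unrestricted. These estimates give a valid bound at every sample size (Theorem 4.1).

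Under (1.3), a single bound $L_*$, which is told neither $q$ nor $\mu$, certifies a fraction $\kappa_1(\mu)$ of the $q$ states (Theorem 4.2). Conversely, no valid bound guarantees more than $\kappa_T(\mu)$ over all systems with profile $\mu$, where $T\in[1,2]$ is explicit (Theorem 5.1). This holds whether or not the bound uses a Hankel matrix. If also $q=m^{1-o(1)}$ and $n/m\to\infty$, then $T=1$, so $\kappa_1(\mu)$ is the exact answer for every profile.

Section 6 evaluates this answer and treats two neighboring cases for a fixed integer $n/m$. If $q\gg\sqrt m$ and the nonzero singular values are comparable to one another, the critical level falls to $m^{5/8}q^{-1/4}$. If $1\ll q\le m^{1/2-\varepsilon}$, the threshold (1.2) is already optimal up to a constant.

## 2. Background

Our question draws on four areas, which we review in turn.

### 2.1. Thresholding Hankel Singular Values

The norm of a square Gaussian Hankel matrix has order $\sqrt{n\log n}$ [16], and Sen and Virág [17] found the sharp constant for the related symmetric Toeplitz model. A better norm estimate can therefore improve (1.2) for square matrices only by a constant. Later order selection rules that threshold Hankel singular values include those of Albert and Galarza [1] and, for input-output data, Zheng, Jedra, and Proutiere [22]. We are not aware of a published valid bound that counts Hankel singular values of size $o(\sqrt m)$.

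### 2.2. Counting Nonzero Normal Means

If the poles are known to be $N$th roots of unity, a Fourier transform reduces our problem to counting the nonzero entries of a Gaussian mean vector. For that problem, Ingster [12] found the detection boundary, Cai, Jin, and Low [4] constructed lower confidence limits, and Jin [13] introduced estimates based on the empirical characteristic function. Carpentier and Verzelen [6] determined the minimax testing rates up to constants. Their rates show both a transition at sparsity $\sqrt N$ and a logarithmic gain above it, and theirs is the closest earlier work.

We borrow Jin's use of bandlimited test functions. Our converse follows the moment matching method of Lepski, Nemirovski, and Spokoiny [15], with Fourier transforms in place of moments. The estimators above rely on independent coordinates in a known basis, which are unavailable when the poles are unknown.

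### 2.3. Spectral Functionals of Noisy Matrices

Thépaut and Verzelen [19] estimate Schatten norms and singular values from unbiased polynomial statistics. Their variance bound assumes independent noise entries and grows with the signal. We need a bound for Hankel noise that is uniform in the signal.

We remove bias by adding imaginary noise, following Stefanski [18], and compute variances in Bargmann's space of entire functions [2]. Uniformity comes from the following inequality [3, Thm. IX.3.1], valid for every square complex matrix $B$:
$$
\|e^{B}\|_F^2\le\operatorname{tr}e^{B+B^*}. \tag{2.1}
$$

### 2.4. Positive Definite Functions

The infimum in (1.4) is a Christoffel function. Its finite-dimensional form is Capon's estimate [5] of the spectral mass at zero. Our converse uses the following extension theorem.

**Theorem 2.1 (Krein [14]).** *Let $k$ be continuous on $(-T,T)$, and suppose $k(y-y')$ is a positive semidefinite kernel on $(0,T)$. Then there is a finite positive measure $\nu$ on $\mathbb R$ with $k(\tau)=\int e^{i\tau x}\,d\nu(x)$ for $|\tau|<T$.*

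## 3. Unbiased Singular Value Sums

Draw independent copies $G_1,\dots,G_R$ of $G$, independent of the data, and form the $m\times m$ matrices
$$
Z_r:=(\widetilde H+iG_r)(\widetilde H^*+iG_r^*).
$$
These are not Hermitian. If $\psi$ is even and entire, then $\psi(\sqrt z)$ is entire in $z$, so we may define
$$
S(\psi):=\frac1R\sum_{r=1}^R\operatorname{Re}\operatorname{tr}\psi\big(\sqrt{Z_r}\big).
$$

**Theorem 3.1.** *Let $b>0$ and $t=\sqrt{2b/m}$. Let $\psi(x)$ be the average of $\cos(\tau x)$ with respect to a probability measure on $|\tau|\le t$. Then, for every $h$,*
$$
\mathbb E\,S(\psi)=\sum_{k=1}^m\psi(\sigma_k),\qquad
\operatorname{Var}S(\psi)\le V:=mb\left(\Phi(b)+\frac{\Phi(2b)}R\right), \tag{3.1}
$$
*where*
$$
\Phi(x):=\sum_{j\ge0}\frac{(\rho)_j(4x)^j}{(2j)!},\qquad (\rho)_j:=\rho(\rho+1)\cdots(\rho+j-1).
$$

The proof has two components. One bounds all the moments of $G$. The other bounds the variance by a quantity that involves only $G$.

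### 3.1. Growth of the Variance

We first record the size of $V$. Let $\Gamma$ be a gamma variable with shape $\rho$ and unit scale, so that $\mathbb E\Gamma^j=(\rho)_j$. For $0<\lambda<1$,
$$
\Phi(x)=\mathbb E\cosh(2\sqrt{x\Gamma})\le\mathbb E\,e^{\lambda\Gamma+x/\lambda}=(1-\lambda)^{-\rho}e^{x/\lambda}.
$$
Choosing $\lambda=\sqrt x/(\sqrt x+\sqrt\rho)$ gives $\Phi(x)\le e^{x+2\sqrt{\rho x}}$. Hence
$$
V\le2mb\,e^{b+3\sqrt{\rho b}}\qquad\text{if }R=m\text{ and }b\le\log m. \tag{3.2}
$$
Under (1.3), the standard deviation thus stays below $q$ until $b$ is nearly $\ell$. This explains the scale $t_*$.

### 3.2. Moments from the Circulant Embedding

The next lemma begins with Hokanson's embedding, but keeps only $m$ rows of the circulant matrix.

**Lemma 3.2.** *For every integer $j\ge0$, $\ \mathbb E\operatorname{tr}(GG^*)^j\le m^{j+1}(\rho)_j$.*

*Proof.* The matrix $G$ consists of the first $n$ columns of the $m\times N$ matrix $E=[g_{(r+l)\bmod N}]$. Hence $GG^*\preceq EE^*$. Expanding $g$ in the unitary Fourier basis gives
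$$
EE^*=mW,\qquad W:=\sum_{k=0}^{N-1}\xi_ku_ku_k^*,\qquad u_k:=m^{-1/2}(e^{2\pi irk/N})_{0\le r<m}.
$$
Here the $\xi_k$ are the squared moduli of the Fourier coefficients, and so are independent standard exponential variables. The $u_k$ are unit vectors with $\sum_ku_ku_k^*=\rho I$. By monotonicity of eigenvalues, it suffices to prove $\mathbb E\operatorname{tr}W^j\le m\,\mathbb E\Gamma^j$. We use induction on $j$, the case $j=0$ being immediate.

Let $\xi$ be a further independent standard exponential variable. Since $xe^{-x}$ is the density of $\xi_k+\xi$,
$$
\mathbb E\operatorname{tr}W^{j+1}=\sum_k\mathbb E\,\xi_ku_k^*W^ju_k=\sum_k\mathbb E\,u_k^*(W+\xi u_ku_k^*)^ju_k .
$$
Expand the last power. A term with $r$ factors $\xi u_ku_k^*$ equals $\xi^r$ times a product of numbers $u_k^*W^eu_k$ whose exponents sum to $j-r$. These numbers are moments of one probability measure on $[0,\infty)$. By Jensen's inequality their product is at most $u_k^*W^{j-r}u_k$. Summing over $k$ and using the induction hypothesis,
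$$
\mathbb E\operatorname{tr}W^{j+1}\le\rho\sum_{r=0}^j\binom jr\mathbb E\xi^r\;\mathbb E\operatorname{tr}W^{j-r}\le m\rho\,\mathbb E(\Gamma+\xi)^j=m(\rho)_{j+1}.\qquad\square
$$

In particular, $\mathbb E\operatorname{tr}e^{\lambda GG^*/m}\le m(1-\lambda)^{-\rho}$ for $0<\lambda<1$, which also follows from the method of [20]. Taking $\lambda=3/4$ shows that $\|G\|_2^2\le\frac32m\log m$ with probability tending to one when $\rho=o(\log m)$. If moreover $\sigma_1=o(\sqrt{m\log m})$, the threshold (1.2) certifies no states at all, with probability tending to one.

### 3.3. Bounding the Variance

*Proof of Theorem 3.1.* By linearity and Minkowski's inequality, we may assume $\psi(x)=\cos(\tau x)$ with $|\tau|\le t$.

*Step 1: an entire function.* For $x\in\mathbb C^N$ with Hankel matrix $H(x)$, let
$$
D(x):=\begin{bmatrix}0&H(x)\\H(x)^*&0\end{bmatrix}.
$$
Let $A_1,\dots,A_{2N}$ be the matrices $D(e_k)/\sqrt2$ and $D(ie_k)/\sqrt2$. They are Hermitian and orthogonal in the Frobenius inner product. Since an antidiagonal has at most $m$ entries, $\|A_j\|_F^2\le m$. Moreover, $D(g)=\sum_jw_jA_j$ with $w\sim\mathcal N(0,I_{2N})$.

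For $z\in\mathbb C^{2N}$ define
$$
X(z):=D(h)+\sum_jz_jA_j,\qquad f(z):=\tfrac12\operatorname{tr}\cos(\tau X(z))-\tfrac12(n-m).
$$
The function $f$ is entire of exponential type, has real Taylor coefficients $f_\alpha$, and satisfies $f(0)=\sum_k\cos(\tau\sigma_k)$.

Let $w^{(r)}$ be the coordinate vector of $G_r$, and put $\zeta_r=w+iw^{(r)}$. The product of the two off-diagonal blocks of $X(\zeta_r)$ is $Z_r$. Thus $\operatorname{tr}X(\zeta_r)^{2j}=2\operatorname{tr}Z_r^j$ for $j\ge1$, and
$$
S(\psi)=\frac1R\sum_r\operatorname{Re}f(\zeta_r).
$$

*Step 2: reduction to a gradient.* Each $\zeta_r$ has law $\mathcal{CN}(0,2I)$. Its nonconstant monomials therefore have mean zero and are orthogonal, with $\mathbb E|\zeta_r^\alpha|^2=2^{|\alpha|}\alpha!$. The Taylor series of $f$ converges in $L^2$ of this law, so $\mathbb E\,S(\psi)=f(0)$.

For $r\ne r'$ we have $\mathbb E\exp(x^\top\zeta_r+y^\top\zeta_{r'})=\exp(x^\top y)$, and the same holds with $\overline{\zeta_{r'}}$ in place of $\zeta_{r'}$. The corresponding mixed moments of orders $\alpha,\beta$ are thus $\alpha!$ when $\alpha=\beta$ and zero otherwise. It follows that
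$$
\operatorname{Var}S(\psi)=\sum_{\alpha\ne0}\alpha!\,f_\alpha^2\left(1-\frac1R+\frac{2^{|\alpha|-1}}R\right)\le Q(1)+\frac{Q(2)}R, \tag{3.3}
$$
where, for $z\sim\mathcal{CN}(0,vI)$,
$$
Q(v):=\sum_{\alpha\neq0}|\alpha|\,v^{|\alpha|-1}\alpha!\,f_\alpha^2=\mathbb E\sum_j|\partial_jf(z)|^2 .
$$

*Step 3: removing the signal.* Since $\partial_jf=-\frac\tau2\operatorname{tr}(A_j\sin\tau X)$, Bessel's inequality gives
$$
\sum_j|\partial_jf|^2\le\frac{\tau^2m}4\|\sin\tau X\|_F^2 .
$$
The matrix $\cos\tau X$ is block diagonal, and $\sin\tau X$ is block off-diagonal. Also, $\cos\tau X$ acts as the identity on $\ker X$, which has dimension at least $n-m$. Hence, by (2.1),
$$
\|\sin\tau X\|_F^2+n-m\le\|e^{i\tau X}\|_F^2\le\operatorname{tr}\exp\Big(-2\tau\sum_j(\operatorname{Im}z_j)A_j\Big).
$$
The signal has cancelled from the right side because $D(h)$ is Hermitian.

The matrix $\sum_j(\operatorname{Im}z_j)A_j$ has the law of $\sqrt{v/2}\,D(g)$. The eigenvalues of $D(g)$ are $\pm\sigma_k(G)$ together with $n-m$ zeros. Using $\tau^2m\le2b$ and then Lemma 3.2 term by term,
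$$
Q(v)\le b\;\mathbb E\sum_{k=1}^m\cosh\big(\tau\sqrt{2v}\,\sigma_k(G)\big)\le mb\,\Phi(vb).
$$
Substituting into (3.3) proves (3.1). $\square$

## 4. McMillan Degree Lower Bound

We now convert these estimates into a count. Fix $b$ and $R$ as above and an integer $d\ge1$. For $|j|<d$ let
$$
\psi_j(x):=\cos\Big(\frac{jtx}d\Big)\operatorname{sinc}^2\Big(\frac{tx}{2d}\Big),\qquad\operatorname{sinc}y:=\frac{\sin y}y .
$$
Form the symmetric Toeplitz matrix
$$
B:=\big[S(\psi_{j-l})\big]_{j,l=1}^d+\eta I,\qquad\eta:=d\sqrt{V/\delta}.
$$
If $B$ is positive definite, set
$$
L:=m-\frac1{\mathbf 1^\top B^{-1}\mathbf 1}, \tag{4.1}
$$
and otherwise set $L:=0$. Computing $L$ requires the eigenvalues of $R$ matrices of size $m$ and one linear solve of size $d$.

**Theorem 4.1.** *For every $h$, the following holds with probability at least $1-\delta$. For all real step functions $a$ on $[0,1]$ with $d$ equal steps and $\int a=1$,*
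$$
\sum_{k=1}^m\big(1-|\widehat a(t\sigma_k)|^2\big)-2\sqrt{V/\delta}\,\|a\|_{L^2}^2\ \le\ L\ \le\ \mathcal M(h). \tag{4.2}
$$

*Proof.* The function $\psi_j(x)$ is the mean of $\cos(\tau x)$ for $\tau=t(j+U-U')/d$, with $U,U'$ independent and uniform on $[0,1]$. Theorem 3.1 therefore applies to it.

Let $C:=[\sum_k\psi_{j-l}(\sigma_k)]_{j,l}$. Then $\mathbb E\|B-\eta I-C\|_F^2\le d^2V$. By Markov's inequality, with probability at least $1-\delta$,
$$
C\prec B\prec C+2\eta I. \tag{4.3}
$$
Let $\mathbf a\in\mathbb R^d$ list the integrals of a step function $a$ over its steps. Then
$$
\mathbf a^\top C\mathbf a=\sum_k|\widehat a(t\sigma_k)|^2,\qquad \mathbf 1^\top\mathbf a=\widehat a(0),\qquad d\|\mathbf a\|_2^2=\|a\|_{L^2}^2 .
$$
In particular $C\succeq0$. On the event (4.3), $B$ is thus positive definite and
$$
m-L=\min_{\mathbf 1^\top\mathbf a=1}\mathbf a^\top B\mathbf a .
$$
Each zero singular value contributes one to $\mathbf a^\top C\mathbf a$, so this minimum is at least $m-\operatorname{rank}H$. With (1.1), this gives $L\le\mathcal M(h)$. The second inequality in (4.3) gives the other half of (4.2). $\square$

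To remove the tuning parameters, take $R=m$ and $d=3m$. Define $L_*$ as the maximum of (4.1) over $b=1,\dots,\lfloor\log m\rfloor$, using $\delta/(b(b+1))$ in place of $\delta$ for the $b$th bound. With probability at least $1-\delta$, all the corresponding inequalities (4.2) hold together. In particular, $L_*$ is valid.

**Theorem 4.2.** *Assume (1.3), and let the systems have profile $\mu$. For every $\varepsilon>0$ and all sufficiently large $m$,*
$$
\mathbb P\big[(\kappa_1(\mu)-\varepsilon)q\le L_*\le\mathcal M(h)\big]\ge1-\delta .
$$

*Proof.* Take $b=\lfloor\ell-4\sqrt{\rho\ell}\rfloor$. Since $1\le\rho=o(\ell)$, we have $t/t_*\to1$, and $1\le b\le\log m$ for large $m$. By (3.2), $V\le2\ell q^2e^{-\sqrt\ell}$, so $b(b+1)V/\delta=o(q^2)$.

Choose $a\in L^2[0,1]$ within $\varepsilon/2$ of the infimum in (1.4), and let $a_d$ be its average on each of the $d$ steps. Then $\|a_d\|_{L^2}\le\|a\|_{L^2}$, so the penalty term in (4.2) is $o(q)$.

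As $a_d\to a$ in $L^1$, and $\widehat a$ is continuous and vanishes at infinity, $\widehat a_d(xt/t_*)\to\widehat a(x)$ uniformly in $x$. Zero singular values contribute nothing to the sum in (4.2). That sum, divided by $q$, therefore converges to $\int(1-|\widehat a|^2)\,d\mu\ge\kappa_1(\mu)-\varepsilon/2$. $\square$

## 5. Limits on Every Valid Bound

We next show that the fraction (1.4) limits every method.

**Theorem 5.1.** *Assume (1.3), and suppose that*
$$
\Big(1+\frac mn\Big)\min\Big\{2,\frac{\log q}{\ell}\Big\}\longrightarrow T^2. \tag{5.1}
$$
*For every probability measure $\mu$ on $(0,\infty]$, every $\varepsilon>0$, and every sequence of valid bounds $L$, there are systems with profile $\mu$ for which*
$$
\mathbb P\big[L>(\kappa_T(\mu)+\varepsilon)q\big]\le\delta+o(1).
$$

Since $\ell\le\log q$, we always have $1\le T\le2$. When $q=m^{1-o(1)}$, square matrices give $T=\sqrt2$, while $n/m\to\infty$ gives $T=1$ and matches Theorem 4.2 exactly.

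The systems we construct are undamped. Replacing $h_k$ by $r^kh_k$, with $r<1$ sufficiently close to one, makes them stable. This preserves the degree and changes the singular values and the law of the data arbitrarily little. The theorem therefore also holds when only stable systems are admitted.

### 5.1. Reduction to Normal Means

Suppose $m$ divides $n$. For $x\in\mathbb R^m$ define
$$
h_j=\frac1{\sqrt{2(m+n)}}\sum_{k=1}^mx_ke^{2\pi ijk/m}. \tag{5.2}
$$
These exponentials are orthogonal on windows of lengths $m$, $n$, and $m+n$. Hence the singular values of $H$ are
$$
|x_k|\sqrt{\frac{mn}{2(m+n)}},\qquad k=1,\dots,m, \tag{5.3}
$$
and $\mathcal M(h)$ is the number of nonzero $x_k$. Write $\varphi_v$ for the density of $\mathcal N(0,v)$, and $\varphi=\varphi_1$.

**Lemma 5.2.** *Under prior $i\in\{0,1\}$, draw $x_1,\dots,x_J$ independently from $\pi_i$ and set the remaining entries to zero. Suppose that*
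$$
J\int\big(\sqrt{\varphi*\pi_1}-\sqrt{\varphi*\pi_0}\big)^2\longrightarrow0, \tag{5.4}
$$
*and that $\mathcal M(h)\le r$ with probability tending to one under prior $0$. Then, averaged over prior $1$, every valid $L$ satisfies $\mathbb P[L>r]\le\delta+o(1)$.*

*Proof.* Reveal one additional sample, making $m+n$ in all. Project onto the normalized exponentials and take $\sqrt2$ times the real parts. This yields the $x_k$ plus independent standard normal errors. The remaining orthogonal real coordinates are independent noise.

Squared Hellinger distance is subadditive over products and dominates squared total variation distance. By (5.4), the two laws of the data are therefore $o(1)$ apart in total variation. Under prior $0$, validity gives $\mathbb P[L>r]\le\delta+o(1)$. $\square$

### 5.2. Priors with Matching Fourier Transforms

The next lemma supplies the constant in (5.1).

**Lemma 5.3.** *Let $\nu_0,\nu_1$ be probability measures on $\mathbb R$ whose Fourier transforms agree on $(-\omega,\omega)$. For $v\ge1$ and $0<\alpha<1$, put*
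$$
f_i:=(1-\alpha)\varphi_v+\alpha\,\varphi*\big(e^{-x^2/(4v-2)}\nu_i\big).
$$
*Then*
$$
\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\frac{4\alpha^2\sqrt v}{1-\alpha}\exp\Big[-\omega^2\Big(1-\frac1{2v}\Big)\Big].
$$

*Proof.* Let $\gamma=v/(2v-1)$. Completing the square gives
$$
\int\frac{\varphi(y-x)\varphi(y-x')}{\varphi_v(y)}\,dy=\frac v{\sqrt{2v-1}}\;e^{(x^2+x'^2)/(4v-2)}\,e^{-\gamma(x-x')^2/2}.
$$
Put $\Delta=\nu_1-\nu_0$. Since $f_0\ge(1-\alpha)\varphi_v$,
$$
\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\int\frac{(f_1-f_0)^2}{(1-\alpha)\varphi_v}\le\frac{\alpha^2\sqrt v}{1-\alpha}\iint e^{-\gamma(x-x')^2/2}\,d\Delta(x)\,d\Delta(x').
$$
The double integral equals $\mathbb E|\widehat\Delta(\xi)|^2$ for $\xi\sim\mathcal N(0,\gamma)$. This is at most $4\,\mathbb P[|\xi|\ge\omega]\le4e^{-\omega^2/(2\gamma)}$. $\square$

### 5.3. Constructing the Priors

*Proof of Theorem 5.1.*

*Step 1: a second profile.* Let $\lambda=1-\kappa_T(\mu)$, and let $\mu'$ be the symmetrization on $\mathbb R$ of the restriction of $\mu$ to $(0,\infty)$. By (1.4) and homogeneity, every real $a\in L^2[0,T]$ satisfies
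$$
\iint a(y)a(y')\big(\widehat{\mu'}(y-y')-\lambda\big)\,dy\,dy'=\int|\widehat a|^2\,d\mu-\lambda\Big(\int a\Big)^2\ge0 .
$$
This kernel is continuous, real, and symmetric, so it is positive semidefinite. Theorem 2.1 gives a positive measure $\nu$ with $\widehat\nu=\widehat{\mu'}-\lambda$ on $(-T,T)$. Thus
$$
\nu+\lambda\delta_0+\mu(\{\infty\})\,\delta_{\ell^{1/4}}\qquad\text{and}\qquad\mu'+\mu(\{\infty\})\,\delta_{\ell^{1/4}}
$$
are probability measures whose Fourier transforms agree on $(-T,T)$.

Let $\nu_0$ and $\nu_1$ be their respective images under $y\mapsto Ty/\omega$, where
$$
\omega^2:=\min\{\log q,\,2\ell\}+\sqrt\ell .
$$
The transforms of $\nu_0$ and $\nu_1$ agree on $(-\omega,\omega)$, and both measures converge weakly to $\delta_0$.

*Step 2: indistinguishability.* Choose
$$
(J,\alpha,v)=\begin{cases}(q,\ 1-1/\ell,\ \ell),&\log q\le2\ell,\\(m,\ q/m,\ 1),&\log q>2\ell.\end{cases}
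$$
In the second case $q<m^{2/3}$, so $\alpha\to0$. In both cases $J\alpha/q\to1$. Let $\pi_i$ be the normalization of
$$
(1-\alpha)\,\mathcal N(0,v-1)+\alpha\,e^{-x^2/(4v-2)}\nu_i ,
$$
where $\mathcal N(0,0)=\delta_0$. The exponential factor removes $o(1)$ of the mass of $\nu_i$, so the normalizing constants tend to one.

Nonzero vectors in a normed space satisfy $\big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\big\|\le\frac{2\|u-u'\|}{\|u\|}$. Normalization therefore increases the bound of Lemma 5.3 by at most a constant factor. The left side of (5.4) is then $O(\ell^{3/2}e^{-\sqrt\ell})$ in the first case and $O(e^{-\sqrt\ell/2})$ in the second. Both tend to zero.

*Step 3: degrees and profiles.* The component $\mathcal N(0,v-1)$ contributes $o(q)$ nonzero entries on average. Under prior $0$, the number of nonzero entries is therefore binomial with mean at most $(1-\lambda+o(1))q$. Lemma 5.2 thus applies with $r=(\kappa_T(\mu)+\varepsilon)q$.

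By (5.3) and (5.1), an entry $x=Ty/\omega$ produces a singular value $\sigma$ with
$$
t_*\sigma=|y|\,\frac T\omega\sqrt{\frac{\ell n}{m+n}}=(1+o(1))|y| .
$$
Let $F$ be continuous on $[0,\infty]$. Under prior $1$, the variable $q^{-1}\sum_{\sigma_k>0}F(t_*\sigma_k)$ has mean tending to $\int F\,d\mu$ and variance $O(1/q)$. Hence the empirical profile converges to $\mu$ in probability, in a metric for weak convergence.

There are therefore sets of prior probability $1-o(1)$ on which this convergence is uniform. By Lemma 5.2, each such set contains a system with $\mathbb P[L>r]\le\delta+o(1)$. $\square$

## 6. Examples

We now evaluate the certifiable fraction for singular values above a given level, and then consider two regimes that the profile does not resolve.

### 6.1. Singular Values Above a Given Level

**Proposition 6.1.** *For $c,T>0$, the minimum of $\kappa_T(\mu)$ over probability measures on $[c,\infty]$ is $\tanh^2(cT/2)$.*

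*Proof.* Put $u=T/2$. For $0<u'<u$, consider the following damped form of the window of van der Maas [21]:
$$
p(x)=\frac{\cos\big(u'\sqrt{x^2-c^2}\big)}{\cosh(u'c)}\operatorname{sinc}\big((u-u')x\big).
$$
This function is entire of type at most $u$. On $\mathbb R$ it is real, even, and square integrable, with $p(0)=1$. By the Paley–Wiener theorem and a translation, $|p|=|\widehat a|$ for an $a$ admissible in (1.4). On $[c,\infty]$ we have $|p|\le1/\cosh(u'c)$. Letting $u'\uparrow u$ gives $\kappa_T(\mu)\ge\tanh^2(uc)$.

To attain this value, put
$$
x_j=\sqrt{c^2+(\pi j/u)^2},\qquad w_j=\frac{uc}{u^2c^2+\pi^2j^2},\qquad j\in\mathbb Z,
$$
so that $\sum_jw_j=\coth(uc)$. For $|\tau|\le u$, the meromorphic function
$$
\frac{\cos\big(\tau\sqrt{z^2+c^2}\big)}{(z^2+c^2)\sin(uz)}
$$
is $O(|z|^{-2})$ on the squares with corners $(k+\frac12)(\pi/u)(\pm1\pm i)$. Its residues at $\pm ic$ and at the points $\pi j/u$ therefore sum to zero, which gives
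$$
1=\sinh(uc)\sum_j(-1)^jw_j\cos(\tau x_j).
$$
Integrate this identity against $a(\tau+u)$ for an admissible $a$. With $\mu=\tanh(uc)\sum_jw_j\delta_{x_j}$, we obtain $1\le\cosh(uc)\int|\widehat a|\,d\mu$. The Cauchy–Schwarz inequality now gives $\kappa_T(\mu)\le\tanh^2(uc)$. $\square$

Suppose (1.3) holds with $q=m^{1-o(1)}$ and $n/m\to\infty$, so that $1/t_*\sim\sqrt{m/(2\log m)}$. By Theorems 4.2 and 5.1, the largest fraction of the states that a valid bound can guarantee over all profiles on $[c,\infty]$ is
$$
\tanh^2(c/2).
$$

Individual profiles can also be evaluated. The density $2c/(\pi(c^2+x^2))$ on $(0,\infty)$ has cosine transform $e^{-c|\tau|}$. Here (1.4) becomes Grenander's problem [9] of estimating the mean of an Ornstein–Uhlenbeck process. The probability measure $(\delta_0+\delta_T+c\,dy)/(2+cT)$ has constant potential $2/(2+cT)$ on $[0,T]$ for this kernel. It therefore minimizes the quadratic form, and it is a weak limit of admissible densities. Thus $\kappa_T=cT/(2+cT)$.

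### 6.2. Comparable Singular Values

When the nonzero singular values are comparable, the same bound $L_*$ reaches a lower level. For $q$ proportional to $m$, that level is $m^{3/8}$.

**Theorem 6.2.** *Fix $n/m\in\mathbb N$ and $\Lambda\ge1$. Let $q\le m$, $q^2/m\to\infty$, and $0<s\le\sqrt m/\Lambda$. Put $s_*=m^{5/8}q^{-1/4}$.*

*(a) Suppose $s/s_*\to\infty$, and $H$ has $(1+o(1))q$ nonzero singular values, all in $[s,\Lambda s]$. Then $L_*\ge(\Lambda^{-2}-o(1))q$ with probability at least $1-\delta$.*

*(b) Suppose $s/s_*\to0$. For every $\varepsilon>0$ and every sequence of valid bounds $L$, there are systems with $(1+o(1))q$ nonzero singular values, all equal to $s$, for which $\mathbb P[L>\varepsilon q]\le\delta+o(1)$.*

*Proof.* (a) Use $b=1$, so that $t=\sqrt{2/m}$ and $V=O(m)$. Let $a$ have three equal steps with integrals $\theta$, $1-2\theta$, $\theta$, where $2\theta=1/(1-\cos(t\Lambda s/3))$. Then
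$$
|\widehat a(t\sigma)|\le\left|1-\frac{1-\cos(t\sigma/3)}{1-\cos(t\Lambda s/3)}\right|,\qquad\|a\|_{L^2}^2=O(m^2/s^4).
$$
On $(0,\pi]$, the function $1-\cos y$ increases and $(1-\cos y)/y^2$ decreases. The displayed quotient therefore lies in $[\Lambda^{-2},1]$ for $\sigma\in[s,\Lambda s]$. Each nonzero singular value thus contributes at least $\Lambda^{-2}$ to the sum in (4.2). The penalty term is $O(m^{5/2}/s^4)=o(q)$.

(b) We may assume $\varepsilon\le1$. Let $x>0$ be the amplitude giving singular value $s$ in (5.3), so that $x^2\le4s^2/m\to0$. Put $\alpha=q/m$ and $\beta=\varepsilon/2$. Take $J=m$ and
$$
\pi_1=(1-\alpha)\delta_0+\frac\alpha2(\delta_x+\delta_{-x}),\qquad
\pi_0=(1-\alpha\beta)\delta_0+\frac{\alpha\beta}2\big(\delta_{x/\sqrt\beta}+\delta_{-x/\sqrt\beta}\big).
$$
These measures have equal moments through order three, and $\varphi*\pi_0\ge\varphi/2$. Since $\int\varphi(z-y)\varphi(z-y')/\varphi(z)\,dz=e^{yy'}$, the left side of (5.4) is at most
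$$
2m\sum_{j\ge4}\frac1{j!}\Big(\int y^j\,d(\pi_1-\pi_0)\Big)^2=O(m\alpha^2x^8)=O\big((s/s_*)^8\big)\to0 .
$$
Apply Lemma 5.2 with $r=\varepsilon q$. Under prior $1$ the rank is $(1+o(1))q$ in probability, so we may select a system as in the proof of Theorem 5.1. $\square$

### 6.3. Systems with Few States

These gains require many states. The following is Ingster's detection argument [12], transferred through Lemma 5.2; see also Donoho and Jin [8].

**Proposition 6.3.** *Let $n/m\in\mathbb N$, $q\to\infty$, $q^2/m\to0$, and $0<s^2\le\frac m5\log(m/q^2)$. For every sequence of valid bounds $L$, there are systems with $(1+o(1))q$ nonzero singular values, all equal to $s$, for which $\mathbb P[L>0]\le\delta+o(1)$.*

*Proof.* With $\alpha$ and $x$ defined as in the preceding proof, take $J=m$, $\pi_0=\delta_0$, and $\pi_1=(1-\alpha)\delta_0+\alpha\delta_x$. The left side of (5.4) is at most $m\alpha^2e^{x^2}\le(q^2/m)^{1/5}\to0$. Apply Lemma 5.2 with $r=0$ and select a system as before. $\square$

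With probability at least $1-\delta$, Hokanson's rule counts every singular value of $H$ above twice the level (1.2). For a fixed integer $n/m$ and $1\ll q\le m^{1/2-\varepsilon}$, that level is therefore optimal up to a constant depending on $n/m$ and $\varepsilon$.

## 7. Conclusion

A noisy impulse response can certify states whose singular values are far smaller than those of the noise. As with other measures of complexity, this inference is one-sided [7], since arbitrarily weak states can never be excluded. The bound (4.1) is valid for every system. Under (1.3), with $q=m^{1-o(1)}$ and $n/m\to\infty$, its tuning-free form $L_*$ attains the optimal fraction $\kappa_1(\mu)$ for every profile.

Three limitations remain. For square matrices, or for $q=m^\gamma$ with $1/2<\gamma<1$, we have located the critical scale only within the factor $T\le2$. Optimality refers to the worst system with a given profile, and particular systems may be easier. Finally, the gains require long records and known Gaussian noise, and we have not tested the method numerically.
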